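# The Price of Markov Policies in Low-Switching Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, He and Gu showed that, for function classes of bounded eluder dimension, Markov policies attain $\sqrt K$ regret in $K$ episodes with logarithmically many policy switches, even when the initial states are chosen adaptively. We show that this fails for Bellman-complete classes of low Bellman rank. There, the best regret of an algorithm that deploys stochastic Markov policies and switches $S$ times has order $K/\sqrt S$, up to logarithms and polynomial factors in the rank, the horizon and the log-size of the class. Thus $\sqrt K$ regret needs almost $K$ switches. If the initial state is chosen after the policy, the regret is almost linear however often the algorithm switches. Both obstacles vanish for policies that remember the initial state: these attain $\sqrt K$ regret with $\tilde O(dH)$ switches at rank $d$ and horizon $H$. Logarithmically many switches also suffice for Markov policies when the initial states form an arbitrary sequence fixed in advance.

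## 1 Introduction

A Markov policy chooses its action from the current stage and state alone. Every finite Markov decision process (MDP) has such a policy that is optimal from all initial states at once. Moreover, from a given initial state, the state-action marginals of any policy can be reproduced by a Markov one (Derman and Strauch, 1966). One might therefore expect a reinforcement learning (RL) algorithm to lose nothing by deploying only Markov policies.

For function classes of bounded eluder dimension, the known results support this expectation. The first algorithm with optimal regret, VO$Q$L (Agarwal et al., 2023), uses non-Markov policies. Zhao et al. (2024) obtained the same leading term with the Markov algorithm MQL-UCB, which changes its policy only $\tilde O(\dim\cdot H)$ times. Their guarantee allows adaptively chosen initial states, and they showed that this number of switches is necessary in that protocol.

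The eluder dimension controls uncertainty at every state-action pair. Broader frameworks, such as Bellman rank (Jiang et al., 2017) and Bellman eluder dimension (Jin et al., 2021), need to control errors only on average along greedy policies. With a fixed initial state, optimistic algorithms for these frameworks still deploy Markov policies, and Xiong et al. (2023) gave low-switching versions. This leaves a question about the protocol of Zhao et al.:

> *When initial states are chosen adaptively, does the restriction to Markov policies increase the regret or the switching cost?*

We show that it does, by nearly the largest possible amount. Our contributions are as follows.

- We construct Bellman-complete classes whose rank, horizon and log-size are $O(\log K)$, and on which every Markov algorithm with $S$ switches has regret $\tilde\Omega(K/\sqrt S)$. If the environment sees the policy before choosing the initial state, the regret is $\tilde\Omega(K)$. A multilevel version of the construction covers classes that are products over stages.
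- We match the rate $K/\sqrt S$ for every Bellman-complete class of low rank.
- We show that the separation needs all three of its ingredients. Regret $\sqrt K$ with logarithmically many switches is possible if the policy remembers the initial state, if the initial states are fixed in advance, or if the class has bounded eluder dimension.

**Table 1.** Regret and switching cost, up to logarithmic factors. Here $\dim$ is the generalized eluder dimension, $d$ is the Bellman rank, and $N$ is the size or covering number of the class at one stage. The first row assumes first- and second-order completeness for all bounded value functions. The others assume ordinary Bellman completeness. The last two rows show only the dependence on $K$ and $S$.

| Result | Complexity | Initial states | Policies | Regret | Switches |
|---|---|---|---|---|---|
| Zhao et al. (2024) | eluder | any | Markov | $\sqrt{\dim\cdot HK\log N}$ | $\dim\cdot H$ |
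| Theorem B.1 | eluder | any | Markov | $H\sqrt{\dim\cdot K\log N}$ | $\dim\cdot H$ |
| Theorem 4.3 | rank | any | remember $s_1$ | $H\sqrt{dK\log N}$ | $dH$ |
| Theorem 4.4 | rank | oblivious | Markov | $H\sqrt{dK\log N}$ | $dH\log\lvert\mathcal F\rvert$ |
| Theorems 4.1, 4.5 | rank | adaptive | Markov | $\tilde\Theta(K/\sqrt S)$ | $S$ |
| Theorem 4.1 | rank | policy-aware | Markov | $\tilde\Theta(K)$ | unlimited |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_{<k}=(z_1,\dots,z_{k-1})$. Logarithms are natural. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors other than $\log N$ and $\log|\mathcal F|$.

## 2 Preliminaries

### 2.1 Episodic MDPs and Switching Cost

An MDP has finite state spaces $\mathcal S_1,\dots,\mathcal S_H$, a finite action space $\mathcal A$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h\ge0$. The rewards along any trajectory sum to at most 1. We write $V^\pi(x)$ and $V^*(x)$ for the value of $\pi$ and the optimal value from $x\in\mathcal S_1$, and $Q^*=(Q_h^*)_h$ for the optimal action-value function.

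A *policy* maps the part of the current episode observed so far to a distribution over actions. It is *Markov* if this distribution depends only on $(h,s_h)$. In episode $k\in[K]$, the algorithm runs a policy $\pi^k$ from an initial state $x_k$ and observes the trajectory and its rewards. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(x_k)-V^{\pi^k}(x_k)\big),$$
and its *switching cost* is the number of $k$ with $\pi^{k+1}\ne\pi^k$. We assume $K\ge16$.

A *Markov algorithm* deploys only Markov policies. It may be randomized, and its policies may be stochastic and unrelated to the function class. It has *budget* $S$ if it switches at most $S$ times on every history.

We distinguish three kinds of environment.

- An **oblivious** environment fixes $x_1,\dots,x_K$ in advance.
- An **adaptive** environment chooses $x_k$ from the earlier trajectories. The algorithm may see $x_k$ before choosing $\pi^k$.
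- A **policy-aware** environment chooses $x_k$ after seeing $\pi^k$.

MQL-UCB computes $\pi^k$ deterministically from earlier episodes, so its guarantee applies to all three.

### 2.2 Function Classes and Bellman Rank

Let $\mathcal F$ be a finite set of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal S_h\times\mathcal A\to[0,1]$, and put $f_{H+1}=0$. Let $\mathcal F_h$ be the set of $h$-th components and $N=\max_h|\mathcal F_h|$. We call $\mathcal F$ a *product class* if $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Define
$$\mathcal T_hf_{h+1}(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\max_{a'}f_{h+1}(s',a').$$

**Assumption 2.1 (Completeness).** We have $Q^*\in\mathcal F$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

Let $\pi_f$ be the greedy policy of $f$, with ties broken toward the smallest action. Write $v_f(x)=\max_af_1(x,a)$ for the value that $f$ predicts, and $V^f(x)=V^{\pi_f}(x)$ for the value that it obtains.

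A *roll-in* is a pair $z=(x,g)\in\mathcal S_1\times\mathcal F$, meaning that $\pi_g$ is run from $x$. The average Bellman error of $f$ on this roll-in is
$$\mathcal E_h(f;z)=\mathbb E_z\big[(f_h-\mathcal T_hf_{h+1})(s_h,a_h)\big]\in[-1,1].$$

**Definition 2.2 (Bellman rank).** The Bellman rank is at most $d_0$, with norm $\zeta$ and slack $\epsilon$, if there are vectors $X_h(z),W_h(f)\in\mathbb R^{d_0}$ with $\|X_h(z)\|_2\le1$, $\|W_h(f)\|_2\le\zeta$ and
$$|\mathcal E_h(f;z)-\langle X_h(z),W_h(f)\rangle|\le\epsilon\qquad\text{for all }h,f,z.$$
The slack is zero unless stated otherwise.

This is the Q-type Bellman rank (Jiang et al., 2017; Jin et al., 2021), with roll-ins from every initial state. Our upper bounds need only the following quantity, a centered version of the generalized eluder dimension applied to average Bellman errors.

**Definition 2.3 (Roll-in dimension).** For a list $Z$ of roll-ins, let
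$$D_h^2(z;Z)=\max_{f\in\mathcal F}\frac{\mathcal E_h(f;z)^2}{1+\sum_{z'\in Z}\mathcal E_h(f;z')^2}.$$
The roll-in dimension is $H^{-1}\sum_h\max_{z_1,\dots,z_K}\sum_{k}D_h^2(z_k;z_{<k})$. From now on, $d\ge1$ denotes a known upper bound on it.

**Lemma 2.4.** If the Bellman rank is at most $d_0$ with norm $\zeta$ and slack $K^{-1/2}$, then we may take $d=12d_0\log(1+K\zeta^2)+2$.

## 3 Algorithms and Key Techniques

### 3.1 A Tournament That Hides Its Champion

The hard instance is a tournament among $m$ players, one of whom is valuable. The initial state designates a champion. In each round the champion may face a challenger, and the agent names the winner. To test the champion cheaply, the agent must keep naming it. However, the state shows the two players without revealing which is the champion. A Markov policy can therefore protect one player only at the expense of another.

**Parameters.** For an integer $L\ge1$ and a budget $S$, set
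$$B=1+\lceil8L\log(LK)\rceil,\qquad m=B^L,\qquad T=Lm,\qquad p=\frac1{4T},$$
$$n=\lceil\log_3K\rceil,\qquad M=8mTK^2,\qquad H=T+n+3,\qquad \Delta=\frac1{7\sqrt{m(S+1)}}.$$
The case $L=1$ contains the main idea. Larger $L$ is needed only for product classes.

For $0\le l\le L$, partition the players $[m]$ into consecutive intervals of length $B^l$, called *$l$-blocks*. Rounds $(l-1)m+1,\dots,lm$ form *level* $l$. The actions are $\{0,1,2\}$.

An instance is specified by $\theta=(j,\kappa)\in[m]\times\{0,1,2\}^n$ and by bijections $\sigma_t:[m]^t\times[M]\to[m^tM]$ for $t\in[T]$. We call $j$ the valuable player and $\kappa$ the key.

**Rounds.** Round $t\in\{0,\dots,T\}$ takes place at stage $t+1$. Its state displays a set $J$ of one or two players. The initial states are $i\in[m]$, and state $i$ displays $\{i\}$. Action 0 names $\min J$, action 1 names $\max J$, and action 2 quits.

The named player $c_t$ becomes the champion. Suppose that $t<T$ and that round $t+1$ lies in level $l$. At most one challenger is drawn, and each other member of the $l$-block of $c_t$ is drawn with probability $p$. The next state displays the set consisting of $c_t$ and the challenger, if there is one. It also carries the label
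$$\sigma_{t+1}\big((c_0,\dots,c_t),u\big),\qquad u\text{ uniform on }[M].$$
The label determines the list of past champions, so the process is Markov. The learner does not know $\sigma=(\sigma_t)_t$.

**Corridors.** After round $T$, the agent enters the *open corridor* of $c_T$ if the champion stayed the same throughout some level, meaning that $c_{(l-1)m}=\dots=c_{lm}$ for some $l$. We call such an episode a *success*. Otherwise it enters the *locked corridor* of $c_T$. In either corridor, the next $n$ actions spell a word $y$. The state records $c_T$, the kind of corridor and the letters so far.

An agent that quits in round $t$ instead waits in a state that records $t$.

**Rewards.** Each state at stage $H-1$ has a score.

- In the open corridor of $c$, the score is $\mathbf 1\{c=j\}$.
- In the locked corridor of $c$, it is $\mathbf 1\{c=j,\ y=\kappa\}$.
- After quitting in round $t$, it is $q_t$, where $q_0=3/4$ and $q_t=2p(T-t+1)$ for $t\ge1$.

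The agent then moves to a winning state with probability $1/2+\Delta\cdot\text{score}$, and to a losing state otherwise. The winning state pays 1 at stage $H$. All other rewards are zero.

Both corridors have the same optimal value, so the optimal value functions do not help to decode the labels. But only the open corridor is informative to a learner who lacks the key.

### 3.2 Rare Switching by Observed Shortfall

Our algorithms use the confidence sets of GOLF (Jin et al., 2021). Put $\iota=32\log(HN^2K)$ and $\beta=1+4\iota$. Given a set of recorded episodes, let
$$\mathcal L_h(f_h,f_{h+1})=\sum_i\Big(f_h(s_h^i,a_h^i)-r_h^i-\max_af_{h+1}(s_{h+1}^i,a)\Big)^2,$$
$$\mathcal C=\Big\{f\in\mathcal F:\ \mathcal L_h(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h(g,f_{h+1})+\iota\ \text{ for all }h\Big\}.\tag{1}$$
If this set is empty, we take $\mathcal C=\mathcal F$.

MQL-UCB switches when the accumulated uncertainty reaches a threshold. Here $D_h$ depends on the unknown MDP and cannot be monitored. We monitor the shortfall of the observed return $R_k$ below the predicted value instead.

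> **Algorithm 1.** Set $n_0=\lceil K/(dH)\rceil$, $\tau=\sqrt{\beta Hn_0}$ and $\eta=\log(2|\mathcal F|)/\tau$. Proceed in epochs. At the first episode $a$ of an epoch, compute $\mathcal C$ from all earlier episodes. In each episode $k$ of the epoch, act greedily with respect to a function $f^k$ chosen by one of two options.
>
> *Option I (memory).* Let $f^k=\arg\max_{f\in\mathcal C}v_f(x_k)$, with a fixed tie-breaking rule.
>
> *Option II (Markov).* At the start of the epoch, draw independent standard exponential variables $\xi_f$ for $f\in\mathcal C$. Define
> $$G_f(x)=v_f(x)-\min_{g\in\mathcal C}v_g(x),\qquad \Gamma_k(f)=\sum_{a\le i<k}G_f(x_i),\qquad w_k(f)=e^{\eta\Gamma_k(f)}.$$
> Let $f^k=\arg\min_{f\in\mathcal C}\xi_f/w_k(f)$ and $\bar G_k=\sum_fw_k(f)G_f(x_k)\big/\sum_fw_k(f)$.
>
> End the epoch after episode $k$ if one of the following holds:
>
> - (E1) $k-a+1=n_0$.
> - (E2) $\sum_{i=a}^k\big(v_{f^i}(x_i)-R_i\big)\ge2\tau$.
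> - (E3) Option II is used and $\sum_{i=a}^k\bar G_i\ge4\tau$.

Under Option I, an epoch deploys a single deterministic policy, whose action depends on $(s_1,h,s_h)$.

Option II follows a perturbed leader (Kalai and Vempala, 2005), and its choice need not be optimistic. The gain $G_{f^k}(x_k)$ is a lower bound on the uncertainty of the roll-in being played, up to scaling. It therefore suffices to collect a constant fraction of the gain of $Q^*$, which takes few switches.

### 3.3 Random Probing

In an adaptive environment, a Markov algorithm can explore by switching for a single episode. It does so at random times, as in label-efficient prediction (Cesa-Bianchi et al., 2005).

> **Algorithm 2.** Set $\gamma=S/(4K)$. Maintain the set $\mathcal C$ computed from the recorded episodes, and a default $\hat f\in\mathcal C$ that is updated only after a recorded episode. In episode $k$, observe $x_k$ and let $g=\arg\max_{f\in\mathcal C}v_f(x_k)$.
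>
> - With probability $\gamma/2$, run $\pi_g$ and record the episode.
> - With probability $\gamma/2$, run $\pi_{\hat f}$ and record the episode.
> - Otherwise, run $\pi_{\hat f}$ without recording.
>
> Once $S$ switches have been made, keep the current policy forever.

## 4 Main Results

We first state the lower bounds, and then the upper bounds that complement them.

**Theorem 4.1.** For every $K\ge16$ and $S\ge0$, there are a class $\mathcal F$ and a finite family of MDPs with three actions and $m=O(\log K)$ initial states. Each MDP satisfies Assumption 2.1. The horizon, $\log|\mathcal F|$, the Bellman rank and its norm are all $O(\log K)$. Moreover:

**(a)** There is a deterministic adaptive environment in which every Markov algorithm with budget $S$ satisfies, on some MDP in the family,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{K}{448\,m^{3/2}\sqrt{S+1}}.$$

**(b)** For the family built with $S=0$, there is a policy-aware environment in which every Markov algorithm, with no limit on switching, has expected regret at least $K/(448m^{3/2})$ on some MDP in the family.

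The instance necessarily depends on $K$, since a fixed finite MDP is eventually learned by tabular methods. In terms of the rank $d_0$, the obstruction lasts for $2^{\Omega(d_0)}$ episodes.

Jin et al. (2021) and several later works take $\mathcal F$ to be a product class. Low rank is then a stronger requirement, because it also covers greedy policies that change hypothesis between stages. The separation survives.

**Theorem 4.2.** Conclusions (a) and (b) also hold for a product class satisfying Assumption 2.1, with $\log N=O(\log K)$ and
$$m,\ H,\ d\ \le\ \exp\big(O(\sqrt{\log K\log\log K})\big)=K^{o(1)}.$$

The next three theorems hold for every class satisfying Assumption 2.1. In the first two we assume $K\ge dH^2\beta$, since otherwise a constant policy meets the stated bounds.

**Theorem 4.3.** In any of the three environments, with probability at least $1-2/K$, Algorithm 1 with Option I makes at most $4dH$ switches and has regret $O(H\sqrt{d\beta K})$.

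**Theorem 4.4.** In an oblivious environment, Algorithm 1 with Option II has expected regret $O(H\sqrt{d\beta K})$ and expected switching cost $O(dH\log(2|\mathcal F|))$. Its policies are Markov, and $\pi^k$ does not depend on $x_k$.

**Theorem 4.5.** For $1\le S\le K$, Algorithm 2 is a Markov algorithm with budget $S$. In an adaptive environment, its expected regret is $O(HK\sqrt{d\beta/S})$.

Combining Theorems 4.1–4.3 and 4.5 gives the price of the Markov restriction.

**Corollary 4.6.** Fix $\alpha\in[0,1/2)$. Consider algorithms that guarantee expected regret $\mathrm{poly}(d,H,\log N,\log K)\cdot K^{1/2+\alpha}$ in adaptive environments. Markov algorithms need a budget of $K^{1-2\alpha-o(1)}$, even for product classes with $d,H,\log N\le K^{o(1)}$, and a budget of $\lceil K^{1-2\alpha}\rceil$ suffices. For policies that remember the initial state, a budget of $4dH$ suffices.

## 5 Conclusion and Future Work

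For Bellman-complete classes of low rank with adaptive initial states, the Markov restriction raises the switching cost of $\sqrt K$ regret from logarithmic to nearly linear. The combination of guarantees enjoyed by MQL-UCB therefore does not extend from the eluder dimension to Bellman rank.

Our bounds match in $K$ and $S$, but we have not determined the optimal dependence on $d$, $H$ and $\log N$. For product classes, we do not know whether the parameters $K^{o(1)}$ can be made polylogarithmic. Like GOLF, our algorithms are not computationally efficient in general.

## A Additional Related Work

### A.1 RL with Low Switching Cost

Bai et al. (2019) studied switching cost in tabular MDPs. Gao et al. (2021) treated linear MDPs and proved a lower bound of $\tilde\Omega(dH)$ for deterministic policies. Zhao et al. (2024) proved such a bound for stochastic policies. Qiao et al. (2023) and Xiong et al. (2023) gave upper bounds in broader models. The shortfall test (E2) is related to the loss-based trigger of Xiong et al. and to the value check in OLIVE (Jiang et al., 2017).

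In prediction with expert advice, an adaptive adversary is known to defeat limited switching (Altschuler and Talwar, 2018). There the adversary controls the losses, and the learner must follow one expert. In our setting the MDP is fixed, one Markov policy is optimal in every episode, and the learner may combine hypotheses arbitrarily at each state.

### A.2 Non-Markov Exploration

Huang et al. (2022) and Qiao and Wang (2023) reduce the number of deployments by using mixtures of policies. Zhang et al. (2022) convert such mixtures into Markov policies in tabular MDPs. Mutti et al. (2022) separate Markov from non-Markov policies for an entropy objective on single trajectories. We know of no earlier minimax separation of this kind for ordinary regret or switching cost.

Hiding latent information in a large state space, in a way that the value class cannot detect, is a known lower-bound device (Sun et al., 2019; Foster et al., 2022). The new ingredients here are the tournament and its multilevel version.

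## B Additional Results

MQL-UCB assumes both a bounded eluder dimension and a stronger form of completeness than Assumption 2.1. The next theorem shows that the first of these is what permits Markov policies. For a list $Z$ of trajectories, let
$$D_{\mathcal F_h}^2(s,a;Z)=\max_{f_h,f_h'\in\mathcal F_h}\frac{(f_h-f_h')(s,a)^2}{1+\sum_{i\in Z}(f_h-f_h')(s_h^i,a_h^i)^2}.$$
Let $\dim$ be the generalized eluder dimension $\dim_{1,K}(\mathcal F)$ used by Zhao et al. (2024), with $\lambda=1$. We need only its consequence that any $K$ trajectories $z_1,\dots,z_K$ satisfy
$$\sum_{k,h}D^2_{\mathcal F_h}(s_h^k,a_h^k;z_{<k})\le\dim\cdot H.$$

**Theorem B.1.** Under Assumption 2.1, there is a deterministic Markov algorithm that, in any of the three environments, makes at most $2\dim\cdot H$ switches and has expected regret at most $1+H\sqrt{2\beta\dim\cdot K}$.

The algorithm is greedy with respect to the upper envelope of $\mathcal C$, an idea used by Wen and Van Roy (2017) for deterministic systems. The proof is in Appendix D.5.

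## C Proof of Theorems 4.1 and 4.2

We use the instance of Section 3.1.

### C.1 Completeness and Rank

**Lemma C.1.** The optimal action-value function $Q^\theta$ of the instance $(\theta,\sigma)$ depends neither on $\sigma$ nor on the label of a state. In any round, the following hold.

1. If $j$ is displayed, the optimal actions are those naming $j$. Every other action is suboptimal by at least $\Delta/4$.
2. If $j$ is not displayed, quitting is the only optimal action. In round 0, the other actions are suboptimal by at least $\Delta/8$.

*Proof.* Write values before stage $H$ as $1/2+\Delta U$, so that $U$ is an expected score. The optimal score at the entrance of either corridor of $c$ is $\mathbf 1\{c=j\}$, because an optimal policy can spell $\kappa$.

We show by backward induction that the optimal score in round $t$ is 1 if $j\in J$, and $q_t$ otherwise. Quitting scores $q_t\le3/4$. Naming $j$ scores 1, because $j$ is then displayed in the next round or is the final champion. Naming $c\ne j$ scores 0 if $t=T$, and otherwise scores
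$$q_{t+1}+p(1-q_{t+1})\,\mathbf 1\{j\text{ can challenge }c\text{ in round }t+1\}\le q_{t+1}+p.$$
For $t\ge1$, this score is less than $q_t\le1/2$. For $t=0$, it is at most $1/2+p\le5/8$, whereas $q_0=3/4$. This proves the induction step and both claims. None of these expressions involves $\sigma$ or a label. ∎

Define the two classes
$$\mathcal F^{\rm tied}=\{Q^\theta\}_\theta,\qquad \mathcal F^{\rm prod}=\prod_{h=1}^H\{Q_h^\theta\}_\theta.$$
Both have $N\le m3^n$.

**Lemma C.2.** Both classes satisfy Assumption 2.1 in every instance. The class $\mathcal F^{\rm tied}$ has Bellman rank at most $2m$ with norm $\sqrt{2m}$. The class $\mathcal F^{\rm prod}$ has Bellman rank at most $5m^2$ with norm $\sqrt5\,m$ and slack $p^L$.

*Proof.* Fix the true instance $(\theta,\sigma)$. The transitions at stages $h\le H-2$ do not depend on $\theta$. Hence Lemma C.1 gives $\mathcal T_hQ_{h+1}^{\theta'}=Q_h^{\theta'}$ for every $\theta'$ and every such $h$. Also, $Q_H^{\theta'}=r_H$ for every $\theta'$, and its backup is $Q_{H-1}^\theta$. This proves completeness.

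Consider the greedy policy of $Q^{(j',\kappa')}$ from the initial state $i$. If $i\ne j'$, it quits at once. If $i=j'$, it always names $i$ and enters the open corridor. In both cases all later actions are tied. The law of the trajectory thus depends only on $i$ and $\mathbf 1\{i=j'\}$. Take $X_h(z)$ to be the indicator vector of this pair, and let $W_h(f)$ list the $2m$ average errors.

Now take $g\in\mathcal F^{\rm prod}$, and let $j_t$ be the valuable player of its component in round $t$. By Lemma C.1, $\pi_g$ names $j_t$ if it is displayed and quits otherwise. To enter a locked corridor, it needs $j_t\ne j_{t-1}$ in at least one round of each level. In each such round, $j_t$ must be drawn as the challenger. So $\pi_g$ enters a locked corridor with probability at most $p^L$.

Outside the locked corridors, each $Q_h^{\theta'}$ depends on a state-action pair only through its *type*. The type is the pair $(J,a)$, the round of quitting, the player of the open corridor, or the final outcome, as applicable. Each stage has at most $3m^2+T+1\le5m^2$ types. By completeness, a Bellman residual is a difference of two such functions. Let $X_h(z)$ list the probabilities of the types, and let $W_h(f)$ list the residual on each type. The locked corridors contribute an error of at most $p^L$. ∎

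Since $\mathcal F^{\rm tied}$ induces only $2m$ trajectory laws, its V-type Bellman rank and the coverability of its greedy policies (Xie et al., 2023) are also at most $2m$.

### C.2 Every Markov Policy Neglects Some Initial State

Fix an algorithm and an environment. Define the *ideal process* $P_\theta$ as the interaction with the instance $\theta$, modified so that every label is drawn independently and uniformly. The list of champions is kept separately and still determines the corridor.

**Lemma C.3.** If the bijections $\sigma_t$ are independent and uniform, the law of the whole interaction with $(\theta,\sigma)$ is within total variation distance $1/(8m)$ of $P_\theta$.

*Proof.* Reveal each $\sigma_t$ only at the arguments where it is evaluated. As long as the indices $u$ drawn for round $t$ in different episodes are distinct, each new label is uniform among the unused labels. We can therefore couple the two processes so that they agree until, in some round, an index or an ideal label repeats. This has probability at most $2T\binom K2/M\le1/(8m)$. ∎

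**Lemma C.4.** For every Markov policy $\pi$, there is an initial state $i(\pi)$, depending only on $\pi$, from which $\pi$ succeeds with probability at most $1/K$ in the ideal process.

*Proof.* Let $\nu_t(c\mid J)$ be the probability, averaged over a uniform label, that $\pi$ names $c$ when $J$ is displayed in round $t$. For $c\ne c'$,
$$\nu_t(c\mid\{c,c'\})+\nu_t(c'\mid\{c,c'\})\le1.\tag{2}$$
Let $\rho_l(c)$ be the probability that $c$ is named in every round of level $l$, given that it is the champion when that level begins. Since labels are independent,
$$\rho_l(c)\le\exp\Big(-p\sum_{t\text{ in level }l}\ \sum_{c'}\big(1-\nu_t(c\mid\{c,c'\})\big)\Big),$$
where $c'$ ranges over the other members of the $l$-block of $c$.

Take any $B$ distinct players in one $l$-block. By (2), the product of their values $\rho_l$ is at most $\exp(-pm\binom B2)$. Since $pm=1/(4L)$, one of them satisfies
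$$\rho_l(c)\le e^{-(B-1)/(8L)}\le\frac1{LK}.\tag{3}$$
An $l$-block consists of $B$ blocks of index $l-1$. Apply the preceding observation to one maximizer of $\rho_l$ from each of them. It follows that every $l$-block contains an $(l-1)$-block all of whose members satisfy (3).

Start from the unique $L$-block and descend in this way to a single player $i(\pi)$. From this initial state, the champion at the beginning of level $l$ lies in the $(l-1)$-block of $i(\pi)$, because all earlier challengers come from that block. So it satisfies (3). A union bound over the $L$ levels completes the proof. ∎

The adaptive environment starts at state 1. It moves to the next initial state in cyclic order after each success, and otherwise stays where it is. The policy-aware environment chooses $x_k=i(\pi^k)$. Neither depends on $(\theta,\sigma)$.

Let $P_0$ be the ideal process in which every corridor has score zero, and let $Y$ be the number of successes.

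**Lemma C.5.** We have $\mathbb E_0Y\le m(S+2)$ in both of the following cases: a Markov algorithm with budget $S$ in the adaptive environment, and any Markov algorithm in the policy-aware environment.

*Proof.* Call episode $k$ *exceptional* if it is a success and $x_k=i(\pi^k)$. By Lemma C.4, the number $Y'$ of exceptional episodes has expectation at most 1. In the policy-aware environment, $Y=Y'$.

In the adaptive environment, consider a maximal run of episodes with the same policy. Any $m$ consecutive successes in this run start from all $m$ initial states, so one of them is exceptional. There are at most $S+1$ runs. Hence $Y\le m(Y'+S+1)$. ∎

### C.3 Proof of the Regret Bound

Let $F_j$ count the episodes that start at $j$ and do not succeed, together with those that start elsewhere and succeed. Then
$$0\le F_j\le K,\qquad\sum_jF_j\ge K.\tag{4}$$

Suppose $j$ is the valuable player. An episode of the first kind has a first round in which $j$ is not named, and $j$ is displayed in that round. An episode of the second kind does not quit in round 0, although $j$ is not displayed there. By Lemma C.1, each counted episode contains an action that is suboptimal by at least $\Delta/8$. Expected regret equals the expected sum of the suboptimality gaps of the actions taken. Thus, in every instance with valuable player $j$,
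$$\mathbb E\,\mathrm{Regret}(K)\ge\frac\Delta8\,\mathbb EF_j.\tag{5}$$

The processes $P_0$ and $P_{j,\kappa}$ differ only in the transition out of corridor states at stage $H-1$ whose score is 1. Each visit to such a state contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the Kullback–Leibler divergence. An open corridor has score 1 for one player and all keys. A locked corridor with a given word has score 1 for one pair $(j,\kappa)$. By the chain rule and Lemma C.5,
$$\sum_j3^{-n}\sum_\kappa\mathrm{KL}(P_0\|P_{j,\kappa})\le4\Delta^2\big(\mathbb E_0Y+K3^{-n}\big)\le12\Delta^2m(S+1)\le\frac14.\tag{6}$$

For any $0\le F\le K$, the triangle inequality gives
$$\sqrt{\mathbb E_0F}\le\sqrt{\mathbb E_\theta F}+\sqrt K\,\big\|\sqrt{dP_0}-\sqrt{dP_\theta}\big\|_2.$$
The squared norm is at most $\mathrm{KL}(P_0\|P_\theta)$, so $\mathbb E_\theta F\ge\frac12\mathbb E_0F-K\,\mathrm{KL}(P_0\|P_\theta)$. Together with (4) and (6), this yields
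$$\sum_j3^{-n}\sum_\kappa\mathbb E_{j,\kappa}F_j\ge\frac K2-\frac K4=\frac K4.$$
Hence some $\theta=(j,\kappa)$ has $\mathbb E_\theta F_j\ge K/(4m)$ in the ideal process. By Lemma C.3, there is a $\sigma$ for which $\mathbb EF_j\ge K/(8m)$ in the actual instance $(\theta,\sigma)$. By (5), the expected regret on this instance is at least
$$\frac{\Delta K}{64m}=\frac K{448\,m^{3/2}\sqrt{S+1}}.$$
This proves (a). Taking $S=0$ in the construction and using the second case of Lemma C.5 proves (b).

*Proof of Theorem 4.1.* Take $L=1$ and $\mathcal F=\mathcal F^{\rm tied}$. Then $m$, $H$ and $\log|\mathcal F|$ are $O(\log K)$. Lemma C.2 gives completeness and the rank bound. ∎

*Proof of Theorem 4.2.* Take $L=\lceil\sqrt{\log K/\log\log K}\rceil$ and $\mathcal F=\mathcal F^{\rm prod}$. Since $B\ge\log K$, the slack satisfies $p^L\le B^{-L^2}\le1/K$. Lemmas C.2 and 2.4 then give $d=O(m^2\log(mK))$. Finally, $\log m=L\log B=O(\sqrt{\log K\log\log K})$, which gives the stated bounds on $m$, $H$, $d$ and $\log N$. ∎

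## D Proof of the Upper Bounds

### D.1 High Probability Events and Productive Epochs

For a list $Z$ of roll-ins, define the width
$$b(z;Z)=\sqrt\beta\sum_hD_h(z;Z).$$
The next two lemmas are proved in Appendix E.

**Lemma D.1.** Suppose that the roll-in of each episode, and the decision to record it, are determined before the episode is run. With probability at least $1-1/K$, the following hold at all times, with $Z$ the list of recorded roll-ins. First, $Q^*\in\mathcal C$. Second, for all $f,g\in\mathcal C$ and all $x$, the roll-in $z=(x,g)$ satisfies
$$v_g(x)-V^g(x)\le b(z;Z),\qquad V^g(x)-v_f(x)\le b(z;Z).\tag{7}$$

Split a sequence $z_1,\dots,z_K$ into consecutive epochs. Call an epoch $I$ with first index $a$ *productive* if $\sum_{k\in I}\sum_hD_h^2(z_k;z_{<a})\ge1$. The following lemma adapts the rare-switching argument of Zhao et al. (2024).

**Lemma D.2.** If $\sum_{a\le i<k}\sum_hD_h^2(z_i;z_{<a})\le1$, then $D_h^2(z;z_{<a})\le2D_h^2(z;z_{<k})$ for all $z$ and $h$. Consequently, at most $2dH$ epochs are productive.

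For Algorithm 1, put $z_k=(x_k,f^k)$ and $b_k=b(z_k;z_{<a})$, where $a$ begins the epoch containing $k$. Epochs have length at most $n_0$. By Cauchy–Schwarz,
$$\sum_{k\in I}b_k\ge\tau\quad\Longrightarrow\quad I\text{ is productive}.\tag{8}$$

Let the *good event* be the event that the conclusion of Lemma D.1 holds and that
$$\Big|\sum_{k\in I}\big(R_k-V^{f^k}(x_k)\big)\Big|\le\tau$$
for every interval $I$ of length at most $n_0$. By the Azuma–Hoeffding inequality, the second condition fails with probability at most $2K^2e^{-2\beta H}\le1/K$. So the good event has probability at least $1-2/K$.

On the good event, two facts hold. First, the observed shortfall in any epoch is at most $2\tau+1\le3\tau$, so
$$\sum_{k\in I}\big(v_{f^k}(x_k)-V^{f^k}(x_k)\big)\le4\tau.\tag{9}$$
Second, if an epoch ends by (E2), the left side of (9) is at least $\tau$. By (7) and (8), that epoch is productive.

At most $dH$ epochs have length $n_0$. Hence at most $2dH+dH+1\le4dH$ epochs are productive, of full length, or last. Also, $n_0\le2K/(dH)$ gives
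$$dH\tau\le H\sqrt{2d\beta K}.\tag{10}$$

### D.2 Proof of Theorem 4.3

On the good event, every epoch of Option I is productive, of full length, or last. So there are at most $4dH$ epochs, and each deploys one policy. Since $Q^*\in\mathcal C$, we have $V^*(x_k)\le v_{f^k}(x_k)$. By (9), the regret is at most $16dH\tau$. Now apply (10). ∎

### D.3 Proof of Theorem 4.4

Since $K\ge dH^2\beta$, we have $\tau\ge\beta H\ge\log(2|\mathcal F|)$, so $\eta\le1$.

Condition on the history before an epoch that begins at $a$. Let $e$ be the first $k\ge a$ at which (E1) or (E3) holds or $k=K$. Because the environment is oblivious, $e$ and the weights $w_k$ are determined by this history. Define $f^k$ for all $a\le k\le e$ by the rule of Option II, even if (E2) ends the epoch earlier. Put
$$W_k=\sum_fw_k(f),\qquad\mu=\sum_{k=a}^e\bar G_k\le4\tau+1\le5\tau,\qquad Y=\sum_{k=a}^eG_{f^k}(x_k).$$

**The gain of any hypothesis.** The inequality $\exp(u)\le1+2u$ on $[0,1]$ gives $W_{k+1}\le W_k(1+2\eta\bar G_k)$. Therefore
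$$\max_{f\in\mathcal C}\Gamma_{e+1}(f)\le\frac{\log|\mathcal F|}\eta+2\mu\le11\tau.\tag{11}$$

**The gain of the algorithm.** We have $\Pr(f^k=f)=w_k(f)/W_k$, so $\mathbb EY=\mu$. Let
$$\Phi_k=\max_f\big(\Gamma_k(f)-\eta^{-1}\log\xi_f\big).$$
The maximum is attained by $f^k$, so $\Phi_{k+1}\ge\Phi_k+G_{f^k}(x_k)$. Together with (11), this gives $Y\le\Phi_{e+1}-\Phi_a\le11\tau$. Thus, if $\mu\ge4\tau$,
$$\Pr(Y\ge2\tau)\ge\frac{4-2}{11-2}=\frac29.$$

**The number of epochs.** Call the epoch *lucky* if $\mu<4\tau$ or $Y\ge2\tau$. Each epoch is lucky with conditional probability at least $2/9$.

Consider a lucky epoch on the good event. If it ends by (E2), it is productive. Otherwise it runs until $e$. If $\mu<4\tau$, it is then of full length or last. If $Y\ge2\tau$, it is productive by (8), because adding the two inequalities in (7) gives $G_{f^k}(x_k)\le2b_k$.

So at most $4dH$ epochs are lucky on the good event, and the expected number of lucky epochs is at most $4dH+2$. The expected number of epochs is therefore at most $\frac92(4dH+2)\le27dH$.

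**Regret.** On the good event, $V^*(x_k)-v_{f^k}(x_k)\le G_{Q^*}(x_k)$. By (9) and (11), each epoch has regret at most $15\tau$. The expected regret is at most $405dH\tau+2$, and (10) gives the stated bound.

**Switches.** Integrating over the exponential variables and using $w_{k+1}\ge w_k$,
$$\Pr(f^k=f^{k+1}=f)=\bigg(\sum_g\max\Big\{\frac{w_k(g)}{w_k(f)},\frac{w_{k+1}(g)}{w_{k+1}(f)}\Big\}\bigg)^{-1}\ge\frac{w_k(f)}{W_{k+1}}.$$
Hence $\Pr(f^{k+1}\ne f^k)\le1-W_k/W_{k+1}\le2\eta\bar G_k$. Counting the switch at its start, an epoch contributes at most $1+2\eta\mu\le1+10\log(2|\mathcal F|)$ switches in conditional expectation. Summing over epochs proves the theorem. ∎

### D.4 Proof of Theorem 4.5

First consider Algorithm 2 without its final rule that freezes the policy. Let $Z_k$ list the roll-ins recorded before episode $k$, and put
$$b_k'=b((x_k,g);Z_k),\qquad b_k''=b((x_k,\hat f);Z_k).$$
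On the event of Lemma D.1, running $\pi_g$ has regret at most $b_k'$. With all functions evaluated at $x_k$, running $\pi_{\hat f}$ has regret at most
$$(v_g-V^g)+(V^g-v_{\hat f})+(v_{\hat f}-V^{\hat f})\le2b_k'+b_k''.$$

The random choice is made after $x_k$ is fixed, and each of the two roll-ins is recorded with probability $\gamma/2$. Writing $z_k$ for the roll-in that is run, we get
$$\mathbb E\,\mathrm{Regret}(K)\le1+2\,\mathbb E\sum_k(b_k'+b_k'')=1+\frac4\gamma\,\mathbb E\sum_{k\text{ recorded}}b(z_k;Z_k).$$
Let $K'$ be the number of recorded episodes. By Cauchy–Schwarz and Definition 2.3, the last sum is at most $H\sqrt{d\beta K'}$. Since $\mathbb EK'=S/4$, the expected regret is at most $1+8HK\sqrt{d\beta/S}$.

A switch between two episodes occurs only if one of them is recorded. So the freezing rule has an effect only if $K'>S/2$. By the Chernoff bound, this has probability at most $e^{-S/12}$. The additional expected regret is at most $Ke^{-S/12}=O(K/\sqrt S)$. ∎

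### D.5 Proof of Theorem B.1

In this proof $z_k$ denotes the $k$-th trajectory. At the first episode $a$ of an epoch, compute $\mathcal C$ from all earlier episodes and deploy the greedy policy of $\bar Q_h=\max_{f\in\mathcal C}f_h$. End the epoch once
$$\sum_{i=a}^k\sum_hD_{\mathcal F_h}^2(s_h^i,a_h^i;z_{<a})\ge1.$$

The proof of Lemma D.2 applies unchanged when the functions $\mathcal E_h(f;\cdot)$ are replaced by $z\mapsto(f_h-f_h')(s_h,a_h)$. It shows that there are at most $2\dim\cdot H$ switches. With $a(k)$ the start of the epoch of $k$, it also shows that
$$\sum_{k,h}D_{\mathcal F_h}^2(s_h^k,a_h^k;z_{<a(k)})\le2\dim\cdot H.\tag{12}$$

Next, apply the proof of Lemma D.1, conditioning also on $(s_h^i,a_h^i)$. With probability at least $1-1/K$, at all times $Q^*\in\mathcal C$ and every $f\in\mathcal C$ satisfies
$$\sum_i(f_h-\mathcal T_hf_{h+1})(s_h^i,a_h^i)^2\le4\iota.$$
By completeness and the monotonicity of $\mathcal T_h$, it follows that, pointwise,
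$$f_h\le\mathcal T_hf_{h+1}+\sqrt\beta D_{\mathcal F_h}\le\mathcal T_h\bar Q_{h+1}+\sqrt\beta D_{\mathcal F_h}.$$
Maximizing over $f$ gives the same bound for $\bar Q_h$. Since $\bar Q_1\ge Q_1^*$, telescoping along the greedy policy yields
$$V^*(x_k)-V^{\pi^k}(x_k)\le\sqrt\beta\ \mathbb E_{x_k,\pi^k}\sum_hD_{\mathcal F_h}(s_h,a_h;z_{<a(k)}).$$
Sum over $k$, take expectations, and apply Cauchy–Schwarz with (12). The failure event contributes at most 1. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma D.1

Fix $h$ and $(f_h,f_{h+1})\in\mathcal F_h\times\mathcal F_{h+1}$, and let $\delta=f_h-\mathcal T_hf_{h+1}$. Let $X_i$ be the contribution of a recorded episode $i$ to
$$\mathcal L_h(f_h,f_{h+1})-\mathcal L_h(\mathcal T_hf_{h+1},f_{h+1}).$$
Let $\mu_i$ be the expectation of $\delta(s_h^i,a_h^i)^2$ given everything determined before that episode is run. Conditionally, $\mathbb EX_i=\mu_i$, and $|X_i|\le4|\delta(s_h^i,a_h^i)|\le4$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
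$$\mathbb Ee^{-X_i/32}\le1-\frac{\mu_i}{32}+\frac{16\mu_i}{32^2}\le e^{-\mu_i/64}.$$
So $\exp\sum_i(\mu_i/64-X_i/32)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/K$, at all times and for all $h$ and all pairs,
$$\mathcal L_h(f_h,f_{h+1})-\mathcal L_h(\mathcal T_hf_{h+1},f_{h+1})\ge\frac12\sum_i\mu_i-\iota.\tag{13}$$

Taking $f_{h+1}=Q_{h+1}^*$ shows that $Q^*$ belongs to the set (1). For $f$ in that set, completeness bounds the left side of (13) by $\iota$. Hence $\sum_i\mu_i\le4\iota$. By Jensen's inequality, $1+\sum_{z'\in Z}\mathcal E_h(f;z')^2\le\beta$, and therefore
$$|\mathcal E_h(f;z)|\le\sqrt\beta D_h(z;Z)\qquad\text{for every }z.$$

For $z=(x,g)$, telescoping gives
$$\sum_h\mathcal E_h(f;z)=v_f(x)-V^g(x)-\mathbb E_z\sum_h\Big(\max_af_h(s_h,a)-f_h(s_h,a_h)\Big).$$
The last expectation is nonnegative, and it vanishes when $f=g$. Both inequalities in (7) follow. ∎

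### E.2 Proof of Lemma D.2

Under the hypothesis, the definition of $D_h$ gives, for every $f$,
$$\sum_{a\le i<k}\mathcal E_h(f;z_i)^2\le1+\sum_{i<a}\mathcal E_h(f;z_i)^2.$$
So passing from $z_{<a}$ to $z_{<k}$ at most doubles every denominator in Definition 2.3. This proves the first claim.

In a productive epoch, apply this claim up to and including the first episode at which the running sum reaches 1. The epoch then contributes at least $1/2$ to $\sum_{k,h}D_h^2(z_k;z_{<k})$. That sum is at most $dH$. ∎

### E.3 Proof of Lemma 2.4

Fix $h$ and a sequence of roll-ins. Put $X_k=X_h(z_k)$ and $\Lambda_k=\zeta^{-2}I+\sum_{i<k}X_iX_i^\top$. For every $f$,
$$\|W_h(f)\|_{\Lambda_k}^2\le1+\sum_{i<k}\Big(2\mathcal E_h(f;z_i)^2+\frac2K\Big)\le3\Big(1+\sum_{i<k}\mathcal E_h(f;z_i)^2\Big).$$
Also, $\mathcal E_h(f;z_k)^2\le2\|X_k\|_{\Lambda_k^{-1}}^2\|W_h(f)\|_{\Lambda_k}^2+2/K$. Since $D_h^2\le1$, these inequalities give
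$$D_h^2(z_k;z_{<k})\le6\min\big\{1,\|X_k\|_{\Lambda_k^{-1}}^2\big\}+\frac2K.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that, for vectors of norm at most 1 in $\mathbb R^{d_0}$,
$$\sum_{k=1}^K\min\big\{1,\|X_k\|_{\Lambda_k^{-1}}^2\big\}\le2d_0\log(1+K\zeta^2/d_0).$$
Summing over $k$ completes the proof. ∎
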